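# A Universal Continuum Limit for Delay Embeddings of Nonlinear Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partially observed system is often modelled by treating its last $k$ measurements as a Markov state. We determine what this procedure reconstructs when the system is a nonlinear diffusion and the sampling step $\tau$ tends to zero. If $\mathcal A$ and $\mathcal S$ are the antisymmetric and symmetric parts of the generator, the best Markov model of order $k$ follows the dynamics of $\mathcal A+\kappa\mathcal S$, projected on the observable and its derivatives. The number $\kappa$ is explicit and does not depend on the forces, the noise amplitude or the hidden variables. For point samples of a differentiable observable it never equals one. For closed equations with additive noise, the information lost per unit time vanishes exactly when $k$ outgrows a threshold that is logarithmic in $1/\tau$, with a universal constant. Finally, a finite filter followed by decimation gives $\kappa=1$ for all systems of a given order. The same construction yields a renormalization step that preserves autoregressive models.

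## I. INTRODUCTION

Experiments record a few coordinates of a system, at discrete times. For deterministic dynamics, Takens' theorem turns such a record into a state: finitely many consecutive measurements generically determine the future [1]. Delay vectors are also used as Markov states for noisy dynamics, for example in animal behavior and molecular kinetics [2,3]. The stochastic versions of Takens' theorem do not justify this practice, because they treat the noise realization as given [4].

The linear case shows what can go wrong. Sampling a smooth linear process produces a moving average that survives as $\tau\to0$ [5,6]. For second order equations, finite differences therefore bias the estimated noise and friction, with a recurrent factor $2/3$ [7–9]. The bias of the one-step moments has also been computed for nonlinear forces, and corrected estimators are available [7,10,11]. These works aim to estimate the coefficients of a known class of equations. They do not identify the process generated by a general delay model, or say how many delays are needed.

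Ferretti, Chardès, Mora, Walczak and Giardina [12] studied the problem through a Renormalization Group (RG) for Gaussian time series. They found that decimation turns higher order autoregressions into non-Markovian processes. They also proposed an effective second order Markov model at equilibrium, with friction multiplied by $2/3$. They left two questions open: what happens for nonlinear processes, and whether another RG transformation can map AR(2) models to AR(2) models.

In this paper we answer both questions. The main result gives the continuum limit of delay models for any number of delays and for observables of any order. It allows nonlinear forces, multiplicative noise, additional hidden variables and nonequilibrium steady states. The factor $2/3$ is the first of a family of constants that multiply the whole symmetric part of the generator. We then find the number of delays at which the model stops losing information, and a filter that makes the minimal number sufficient.

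When $\kappa=1$, our limit is the Markovian projection of Gyöngy [13], also known as the effective dynamics [14]. Continuum limits of first order Markov approximations were introduced by Boubel and Juillet and studied for Gaussian processes by Ley [15]. Our proof uses forward and backward martingales, an idea due to Lyons and Zheng [16]. The filter comes from the polynomial equation behind Daubechies' wavelets and their generalizations [17,18].

Section II introduces delay models and the constant $\kappa$. Section III states the three theorems, and Sec. IV discusses their scope. The proofs are in Appendices A–D.

## II. DELAY MODELS OF NOISE-DRIVEN SIGNALS

### A. A simple case

Consider a particle at equilibrium in a smooth potential,
$$dx=v\,dt,\qquad dv=-\nabla\mathcal U(x)\,dt-\gamma v\,dt+\sqrt{2\gamma T}\,dW, \tag{1}$$
with $x$ and $\nabla\mathcal U$ square integrable. Only the positions $X_n=x(n\tau)$ are recorded.

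For a stationary series $X$, the **delay model of order $k$** is the stationary Markov chain of order $k$ in which $k+1$ consecutive values have the law of $(X_0,\dots,X_k)$. Its state is the delay vector $D_n=(X_n,\dots,X_{n+k-1})$. It is what an unrestricted fit of the transition probabilities returns from infinitely many data.

Theorem 1 below shows that this chain converges, as $\tau\to0$, to Eq. (1) with $\gamma$ replaced by $\kappa\gamma$. For $k=2,3,4$ one has $\kappa=2/3,\ 10/9,\ 35/36$, whatever the potential. The Gibbs distribution is reproduced, so no static test reveals the error. The kinetics is that of a different bath.

### B. The delay construction

Let $x(t)\in\mathbb R^d$ have $r-1$ continuous derivatives, and let the last of them, $v=x^{(r-1)}$, be a semimartingale. We allow any linear measurement
$$X_n=\int x\big((n+u)\tau\big)\,m(du), \tag{2}$$
where $m$ is a finite signed measure on $[0,\ell]$ with total mass one. Point sampling is $m=\delta_0$.

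Fix $k\ge r$, and set $p=k-r$ and $\varepsilon=\sqrt\tau$. With $\Delta$ the forward difference, the reconstructed derivatives are
$$Y_n=\big(\Delta^jX_n/\tau^j\big)_{0\le j<r}.$$
We call the last block $V_n$ and put $\xi_n=(V_{n+1}-V_n)/\varepsilon$. Then $D_n$ is in linear bijection with $(Y_n,\xi_n,\dots,\xi_{n+p-1})$.

Let $B_r$ be the B-spline obtained by convolving $r$ copies of $1_{[0,1]}$. Put $\varphi=B_r*m$ and $\varphi_j=\varphi(\cdot-j)$. The integral formula for finite differences gives
$$\xi_n=\varepsilon^{-1}\int\varphi_n(t/\tau)\,dv(t). \tag{3}$$
The $\varphi_j$ have compact support and are linearly independent. Their overlaps $c_j=\langle\varphi_0,\varphi_j\rangle$ in $L^2(\mathbb R)$ are the noise correlations created by sampling.

Let $\psi=\varphi_p-\sum_{j=1}^pa_j\varphi_{p-j}$ be the component of $\varphi_p$ orthogonal to $\varphi_0,\dots,\varphi_{p-1}$. Thus the $a_j$ solve the Yule–Walker equations for the sequence $c_j$. Define
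$$s_p^2=\|\psi\|^2,\qquad A=\int\psi=1-\sum_{j=1}^pa_j,\qquad \kappa=\frac{s_p^2}{A^2}. \tag{4}$$
These numbers depend only on $r$, $k$ and $m$.

**Proposition 1.** *One always has $A\neq0$. For point sampling, $\kappa=1$ when $r=1$, and $\kappa\ne1$ for all $k\ge r\ge2$.*

**Table I.** The constant $\kappa$ for point sampling.

| | $(c_0,c_1,c_2)$ | $k=r$ | $k=r+1$ | $k=r+2$ | $k=r+3$ |
|---|---|---|---|---|---|
| $r=2$ | $(4,1,0)/6$ | $2/3$ | $10/9$ | $35/36$ | $133/132$ |
| $r=3$ | $(66,26,1)/120$ | $11/20$ | $253/200$ | $0.905$ | $1.044$ |

## III. GENERALIZATION TO ARBITRARY DIFFUSIONS

### A. The continuum limit

Let $Z$ be a stationary solution in $\mathbb R^N$ of
$$dZ=\mu(Z)\,dt+\Sigma(Z)\,dW.$$
We assume that the coefficients are smooth and that the stationary density $\rho$ is smooth and positive. The noise may be degenerate. Split the generator as $\mathcal L=\mathcal A+\mathcal S$, where
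$$\mathcal SF=\frac1{2\rho}\operatorname{div}\big(\rho\,\Sigma\Sigma^{\top}\nabla F\big).$$
The formal adjoint of $\mathcal L$ in $L^2(\rho)$ is $\mathcal L^*=\mathcal S-\mathcal A$.

A smooth observable $x=h(Z)\in\mathbb R^d$ has **order $r$** if

- $(\nabla\mathcal L^jh)\Sigma\equiv0$ for $j\le r-2$, and
- $\sigma:=(\nabla\mathcal L^{r-1}h)\Sigma$ has rank $d$ almost everywhere.

Every analytic scalar observable of an analytic diffusion has an order, unless the noise never reaches any of its derivatives.

The derivatives of $x$ form the vector $J=(h,\mathcal Lh,\dots,\mathcal L^{r-1}h)$. Its last block $v$ satisfies $dv=b\,dt+\sigma\,dW$, with $b=\mathcal Lv$. Put $b^*=\mathcal L^*v$. We assume that $J$, $b$, $b^*$ and $\sigma$ belong to $L^2(\rho)$. We do not assume that $J$ determines $Z$.

**Theorem 1.** *Let $h$ have order $r$ and fix $k\geq r$. Compute $Y_n$ from the delay model of order $k$ of the series (2). As $\tau\to0$, the processes $t\mapsto Y_{\lfloor t/\tau\rfloor}$ are tight. Every limit point $y=(y^0,\dots,y^{r-1})$ is continuous and stationary, has the one-time law of $J(Z)$, and is a weak solution of*
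$$dy^j=y^{j+1}dt\quad(j\le r-2),\qquad dy^{r-1}=b_\kappa(y)\,dt+\sqrt{\kappa\,\Gamma(y)}\,dW, \tag{5}$$
*where*
$$b_\kappa(y)=\mathbb E\big[(\mathcal A+\kappa\mathcal S)v\mid J=y\big],\qquad \Gamma(y)=\mathbb E\big[\sigma\sigma^\top\mid J=y\big].$$
*If (5) has uniqueness in law, the whole family converges. In particular, if $Z=J$, it converges to the stationary diffusion with generator $\mathcal A+\kappa\mathcal S$.*

The generator of (5) is $F\mapsto\mathbb E[(\mathcal A+\kappa\mathcal S)(F\circ J)\mid J]$. For Eq. (1) one has $\mathcal S=\gamma(T\nabla_v^2-v\cdot\nabla_v)$, which gives the statement of Sec. II A. A reaction coordinate of a many-particle Langevin system is covered in the same way: the delay model follows the projected dynamics of a system with friction $\kappa\gamma$.

Out of equilibrium the error is generally not a change of friction. When $Z=J$, the model acquires the force
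$$(\kappa-1)\,\frac{1}{2\rho}\operatorname{div}_v(\rho\,\sigma\sigma^\top).$$
For point sampling with $r=k=2$, this agrees with the one-step bias computed in Ref. [10].

The theorem also extends the dichotomy of Ref. [12] to nonlinear systems.

**Corollary.** *Suppose that the point samples of an observable of order $r$ form a Markov chain of a fixed finite order along a sequence $\tau\to0$. Then $r=1$, and $x$ itself solves the closed first order equation (5) with $\kappa=1$.*

*Proof.* We may increase the Markov order so that $k\ge r$. The delay model then coincides with the true series, so $J(Z)$ solves (5). Comparing the mean quadratic variations of $v$ gives $\kappa=1$, and Proposition 1 applies. ∎

### B. The number of delays

Let $\mathcal H_k$ be the conditional differential entropy of $X_k$ given $D_0$. It decreases with $k$, and we set
$$\mathcal I_k=\mathcal H_k-\lim_{k'\to\infty}\mathcal H_{k'}.$$
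By the chain rule, $\mathcal I_k/\tau$ is the relative entropy per unit time of the true series with respect to the delay model. No other Markov chain of order $k$ does better. Saturation of $\mathcal H_k$ is a criterion used in practice to choose $k$ [2].

Write $f(z)=\sum_jc_jz^j$ and $s_\infty=\lim_ps_p$. For point sampling, $f$ is positive on the unit circle. Its $2r-2$ zeros are simple and negative, and come in reciprocal pairs [19]. For $r\geq2$, let $-\lambda$ be the zero in $(-1,0)$ closest to $-1$.

**Theorem 2.** *Assume that $Z=J$, that $\sigma$ is a constant invertible matrix, and that $b$ has bounded first and second derivatives. Assume that $\rho$ has a finite fourth moment, that $\int|\nabla\rho|^2/\rho<\infty$, and that $f>0$ on the unit circle. Then there is $\nu<1$ such that, as $\tau\to0$ and uniformly in $k\ge r$,*
$$\mathcal I_k=\frac d2\log\frac{s_p^2}{s_\infty^2}+O(\tau\nu^{2p})+o(\tau). \tag{6}$$
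*The term $O(\tau\nu^{2p})$ is absent if the $\varphi_j$ are orthonormal.*

*For point sampling with $r\ge2$, put*
$$k_*(\tau)=\frac{\log(1/\tau)}{2\log(1/\lambda)}.$$
*Then, for any choice $k=k(\tau)\geq r$, the loss $\mathcal I_k/\tau$ tends to zero if and only if $k-k_*\to+\infty$. It tends to infinity if and only if $k-k_*\to-\infty$.*

The threshold does not depend on the force or on the dimension. For $r=2$ one has $\lambda=2-\sqrt3$ and $k_*\approx0.380\log(1/\tau)$. For $r=3$ one has $k_*\approx0.593\log(1/\tau)$.

### C. Effective Markov description

Both obstructions come from the overlaps $c_j$, and a different coarse-graining removes them.

**Theorem 3.**

*(a) For every $r$ there is a finite real sequence $(g_j)_{j\ge0}$, with sum one, such that the measurement*
$$X_n=\sum_jg_j\,x\big((n+j/2)\tau\big)$$
*has orthonormal $\varphi_j$. For this measurement Theorem 1 holds with $\kappa=1$ for all $k\ge r$. Under the assumptions of Theorem 2, $\mathcal I_r/\tau\to0$.*

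*(b) For every stationary Gaussian AR($n$) process there is a nonzero finite filter, depending on its coefficients, such that filtering and then keeping every second value gives an autoregression of order at most $n$.*

The measurement in (a) uses only point samples, taken at step $\tau/2$. For second order systems three coefficients suffice:
$$g_1=\tfrac12\Big(1-\sqrt{19/3}\Big),\qquad g_0+g_2=1-g_1,\qquad g_0g_2=\tfrac16. \tag{7}$$
Numerically, $g\approx(1.658,\,-0.758,\,0.101)$. After this operation, a delay model of order two has the correct continuum limit for every closed second order equation covered by Theorem 1. Part (b), with $n=2$, is the RG step asked for in Ref. [12].

## IV. CONCLUSION

A delay model of fixed order preserves the stationary distribution and the antisymmetric part of the projected generator. It multiplies the symmetric part by a number fixed by the measurement. Faster sampling does not remove this factor. One must either add delays or filter the data before building the state.

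Three limitations should be noted. All observed components are assumed to have the same order, and measurement noise is not included. When variables beyond $J$ are hidden, even $\kappa=1$ gives only the Markovian projection of the true process, and uniqueness for (5) must be checked separately. The logarithmic threshold is proved only for closed equations with additive noise.

## APPENDIX A

This appendix collects the identities satisfied by the kernels and proves Proposition 1.

Put $\Lambda=k+\ell$. The functions $\varphi_0,\dots,\varphi_p$ are supported in $[0,\Lambda]$. The vector $D_0$ depends only on the times in $[0,(\Lambda-1)\tau]$, and $D_1$ only on those in $[\tau,\Lambda\tau]$. Write
$$v_u=v(\tau u),\qquad I(\theta)=\varepsilon^{-1}\int_0^\Lambda\theta(u)\,dv_u,\qquad\Theta_n=\sum_{j\ge n}\varphi_j .$$
The sum telescopes: $\Theta_n$ is the distribution function of $B_{r-1}*m$ shifted by $n$, with $B_0=\delta_0$. Hence $\sum_j\varphi_j=1$ and $V_n=\int v_u\,d\Theta_n(u)$. Integrating by parts gives, for $0\le n\le p+1$,
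$$v_\Lambda-V_n=\varepsilon I(\Theta_n),\qquad V_n-v_0=\varepsilon I(1-\Theta_n). \tag{A1}$$

Let $\hat\psi=\varphi_0-\sum_{j=1}^pa_j\varphi_j$. The reflection of indices $j\mapsto p-j$ preserves all overlaps and exchanges $\psi$ with $\hat\psi$. So $\hat\psi$ is orthogonal to $\varphi_1,\dots,\varphi_p$, and has norm $s_p$ and integral $A$. The same reflection gives the second equality in each of the definitions
$$\alpha s_p^2=\langle\Theta_0,\psi\rangle=\langle1-\Theta_{p+1},\hat\psi\rangle,\qquad \beta s_p^2=\langle\Theta_1,\hat\psi\rangle=\langle1-\Theta_p,\psi\rangle. \tag{A2}$$

Let $\Pi$, $\Pi_0$, $\Pi_1$ be the orthogonal projections in $L^2[0,\Lambda]$ onto the spans of the $\varphi_j$ with $0\le j\le p$, with $0\le j<p$, and with $0<j\le p$. Then $\Pi-\Pi_0$ projects on $\psi$, and $\Pi-\Pi_1$ projects on $\hat\psi$.

**Lemma 1.** *One has $(\alpha+\beta)s_p^2=A$ and $(\alpha-\beta)A=1$. Consequently $A\ne0$ and*
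$$\kappa=(\alpha-\beta)^2s_p^2=\frac{\alpha-\beta}{\alpha+\beta}.$$

*Proof.* We have $\Theta_0+1-\Theta_p=1+\sum_{0\le j<p}\varphi_j$. Pairing with $\psi$ gives the first identity. Next,
$$\varphi_0=\Pi(\Theta_0-\Theta_1)=\Pi_0\Theta_0-\Pi_1\Theta_1+\alpha\psi-\beta\hat\psi .$$
The function $\Pi_1\Theta_1$ is a translate of $\Pi_0\Theta_0$. Integrating therefore gives the second identity. ∎

There is a unique function $q$ such that
$$q^{(r)}=\psi,\qquad \int q(n+u)\,m(du)=0\quad(0\le n<k). \tag{A3}$$
Indeed, since $m$ has mass one, a polynomial of degree less than $r$ is determined by $r$ consecutive measurements, and these can be prescribed freely. This fixes $q$ through the conditions with $n<r$. The remaining conditions hold because the $r$-th differences of the measurements are $\langle\varphi_j,\psi\rangle=0$ for $0\le j<p$.

Apply (A1) to the signal $q$, with $\tau=1$ and $n=p$. It gives $q^{(r-1)}(0)=-\beta s_p^2$. Hence $q^{(r-1)}(\Lambda)=A-\beta s_p^2=\alpha s_p^2$, and
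$$\int_0^\Lambda\psi\,q^{(r-1)}=\tfrac12(\alpha^2-\beta^2)s_p^4=\tfrac12s_p^2. \tag{A4}$$

**Proof of Proposition 1.** Consider point sampling. For $r=1$ the $\varphi_j$ are orthonormal, so $\kappa=1$.

For $r\ge2$ we must show that $\beta\ne0$. We use two standard properties of B-splines [20]. Those that are nonzero on a knot interval are linearly independent there. A combination of $n$ consecutive B-splines has at most $n-1$ sign changes.

Let $i$ be the smallest index that appears in $\psi$ with a nonzero coefficient. We first claim that $\psi$ vanishes on no subinterval of $[i,k]$. Otherwise, local independence would split $\psi$ into a left and a right part with disjoint supports. The left part would be a nonzero combination of the $\varphi_j$ with $j<p$. Its inner product with $\psi$ would be positive, contrary to the definition of $\psi$.

Now suppose that $\beta=0$. Then $q^{(r-1)}(i)=q^{(r-1)}(0)=0$. Since $q$ vanishes at $i,\dots,k-1$, Rolle's theorem gives $p-i+1$ further zeros of $q^{(r-1)}$ in $(i,k-1)$. Between consecutive zeros, $\psi$ has zero integral and therefore changes sign. This gives $p-i+1$ sign changes for a combination of $p-i+1$ B-splines, a contradiction. ∎

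## APPENDIX B

This appendix proves Theorem 1. The idea is to find a function of the delay vector, close to $v$, whose increment splits exactly into a forward martingale difference, a backward martingale difference and a drift. The splitting involves only $(D_0,D_1)$, so it also holds in the delay model. A suitable choice of the function makes the backward part negligible.

### Two preliminary facts

The first is the time reversal formula [21]:
$$\mathbb E\big[v_1-v_0\mid Z_t,\ t\ge\tau\big]=-\mathbb E\Big[\int_0^\tau b^*(Z_t)\,dt\ \Big|\ Z_t,\ t\ge\tau\Big]. \tag{B1}$$
We check it under our assumptions. For $F_1,F_2\in C_c^\infty$, the function $\mathbb E[F_2(Z_t)\mid Z_0=z]$ solves the backward Kolmogorov equation in distributions. To see this, cut off the coefficients outside a ball and let the ball grow. Testing the equation against $\rho F_1$ and using stationarity gives
$$\mathbb E\Big[\Big(F_1(Z_0)-F_1(Z_t)-\int_0^t\mathcal L^*F_1(Z_{t'})\,dt'\Big)F_2(Z_t)\Big]=0 .$$
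By the Markov property, the reversed process solves the martingale problem for $\mathcal L^*$. Localization extends this to the function $v$. The resulting local martingale has bracket $\int\sigma\sigma^\top dt$, which is integrable, and (B1) follows.

The second fact is that $dJ$ is onto wherever $\sigma$ has rank $d$, as in control theory [22]. Write $\mathcal L=\mathcal V_0+\frac12\sum_i\mathcal V_i^2$, where the vector fields $\mathcal V_i$, $i\geq1$, are the columns of $\Sigma$. For $j\le r-2$ the blocks of $J$ satisfy $\mathcal V_iJ^j=0$, and hence $\mathcal V_0J^j=J^{j+1}$. Induction on $l$ then gives
$$(\operatorname{ad}_{\mathcal V_0}^l\mathcal V_i)J^j=\begin{cases}0,&j+l<r-1,\\(-1)^l\mathcal V_iv,&j+l=r-1.\end{cases}$$
So $dJ$, applied to these vector fields, is block triangular with diagonal blocks $\pm\sigma$.

### Conditional expectations on one window

The rescaled process $Z^\varepsilon_u=Z_{\tau u}$ solves
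$$dZ^\varepsilon=\varepsilon^2\mu\,du+\varepsilon\Sigma\,dw,\qquad 0\le u\le\Lambda,$$
with $w$ a standard Brownian motion. Realize these processes for all $\varepsilon$ with the same $Z_0$ and $w$, and write $w(\theta)=\int_0^\Lambda\theta\,dw$.

Each $Z^\varepsilon_u$ has law $\rho$ and tends to $Z_0$ in probability. Thus $J,b,b^*,\sigma$, evaluated at $Z_u^\varepsilon$, converge in $L^2$. It follows that $Y_0,Y_1\to J(Z_0)$ and, for bounded $\theta$,
$$I(\theta)=\varepsilon\int\theta\,b(Z^\varepsilon_u)\,du+\int\theta\,\sigma(Z^\varepsilon_u)\,dw\ \longrightarrow\ \sigma(Z_0)\,w(\theta)\quad\text{in }L^2. \tag{B2}$$

Let $\mathbb E_0$, $\mathbb E_1$, $\mathbb E_{01}$ denote conditioning on $D_0$, on $D_1$, and on both. These are the conditional expectations given, respectively,
$$(Y_0,\xi_0,\dots,\xi_{p-1}),\qquad(Y_1,\xi_1,\dots,\xi_p),\qquad(Y_0,\xi_0,\dots,\xi_p).$$

**Lemma 2.** *Let $U^\varepsilon$ be one of these three vectors, and $U^0$ its limit. If $H^\varepsilon\to H$ in $L^2$, then $\mathbb E[H^\varepsilon\mid U^\varepsilon]\to\mathbb E[H\mid U^0]$ in $L^2$.*

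*Proof.* We first show that, for bounded $H=H(Z_0,w)$, the signed measures $\mathbb E[H;\,U^\varepsilon\in\cdot\,]$ converge in total variation to $\mathbb E[H;\,U^0\in\cdot\,]$.

We may assume that $H$ vanishes unless $Z_0$ lies in a compact set. Express $U^\varepsilon$ through (B2) and through the $Y_n$, whose blocks are averages of $J^j(Z^\varepsilon_u)$ against translates of $B_j*m$. Cutting off $\mu,\Sigma,J,b,\sigma$ outside a large ball changes $U^\varepsilon$ only on an event of vanishing probability.

Shift $w$ to $w^\zeta=w+\sum_{j=0}^p\zeta_j\int_0^\cdot\varphi_j$, where the $\zeta_j$ are vectors. Call the resulting value of $U^\varepsilon$, for the initial point $z$, $\Xi_\varepsilon(z,\zeta;w)$. Solutions of SDEs with smooth compactly supported coefficients depend smoothly on initial points and parameters [23]. So $\Xi$ is almost surely $C^1$ in $(\varepsilon,z,\zeta)$. At $\varepsilon=0$ its components are
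$$J(z),\qquad \sigma(z)\Big(w(\varphi_i)+\sum_jc_{i-j}\zeta_j\Big).$$
The matrix $(c_{i-j})$ is invertible. By the second preliminary fact, the differential of $\Xi_0$ in $(z,\zeta)$ is onto for almost every $z$.

Let $\pi$ be a compactly supported probability density, and let $\mathcal E_\zeta(w)$ be the Cameron–Martin factor that compensates the shift. Then
$$\mathbb E[H;\,U^\varepsilon\in\mathcal O]=\mathbb E\iint1_{\mathcal O}\big(\Xi_\varepsilon(z,\zeta;w)\big)\,H(z,w^\zeta)\,\mathcal E_\zeta(w)\,\rho(z)\pi(\zeta)\,dz\,d\zeta .$$
For fixed $w$, this is the image of an integrable weight under maps that converge locally in $C^1$ to an almost everywhere submersion. Such images converge in total variation [24]. Indeed, near a regular point one completes the maps to diffeomorphisms by adding linear coordinates. For continuous weights supported there, the image densities converge uniformly, and these weights span a dense subspace of $L^1$. Dominated convergence in $w$ proves the claim.

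Now write a bounded $H$ as $R(U^0)+H^\perp$, where $R(U^0)=\mathbb E[H\mid U^0]$. The claim, applied to $H^\perp$, gives $\mathbb E[H^\perp\mid U^\varepsilon]\to0$ in $L^1$, and hence in $L^2$ by boundedness. Approximating $R$ by bounded continuous functions and using $U^\varepsilon\to U^0$ gives $\mathbb E[R(U^0)\mid U^\varepsilon]\to R(U^0)$. The general case follows because conditional expectations are contractions of $L^2$. ∎

Given $Z_0$, the variables $\sigma(Z_0)w(\theta)$ are jointly Gaussian. Their regression on a family $\sigma(Z_0)w(\varphi_j)$ is obtained by projecting $\theta$, and its coefficients do not depend on $Z_0$. Lemma 2 therefore gives, in $L^2$,
$$\mathbb E_{01}I(\theta)\to\sigma w(\Pi\theta),\qquad \mathbb E_iI(\theta)\to\sigma w(\Pi_i\theta)\quad(i=0,1), \tag{B3}$$
where $\sigma=\sigma(Z_0)$.

### The exact decomposition

Define
$$G(D_0)=\mathbb E_0\Big[\frac{\alpha v_{\Lambda-1}+\beta v_0}{\alpha+\beta}\Big],\qquad \bar v=\frac{\alpha v_\Lambda+\beta v_0}{\alpha+\beta}.$$
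By stationarity, $G(D_1)=\mathbb E_1[\alpha v_\Lambda+\beta v_1]/(\alpha+\beta)$. Adding and subtracting $\mathbb E_{01}\bar v$ gives
$$G(D_1)-G(D_0)=M-K+\tau R, \tag{B4}$$
where
$$M=(\mathbb E_{01}-\mathbb E_0)\bar v,\qquad K=(\mathbb E_{01}-\mathbb E_1)\bar v,\qquad \tau R=\frac{\alpha\,\mathbb E_0[v_\Lambda-v_{\Lambda-1}]+\beta\,\mathbb E_1[v_1-v_0]}{\alpha+\beta}.$$

The variables $V_0,V_p$ are functions of $D_0$, and $V_1,V_{p+1}$ are functions of $D_1$. Subtracting them by means of (A1), and then using (A2) and (B3), gives four limits in $L^2$:
$$\varepsilon^{-1}(\mathbb E_{01}-\mathbb E_0)v_\Lambda\to\alpha\,\sigma w(\psi),\qquad \varepsilon^{-1}(\mathbb E_{01}-\mathbb E_0)v_0\to-\beta\,\sigma w(\psi),$$
$$\varepsilon^{-1}(\mathbb E_{01}-\mathbb E_1)v_\Lambda\to\beta\,\sigma w(\hat\psi),\qquad \varepsilon^{-1}(\mathbb E_{01}-\mathbb E_1)v_0\to-\alpha\,\sigma w(\hat\psi).$$
The weights in $\bar v$ cancel the second line. Thus
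$$M/\varepsilon\to(\alpha-\beta)\,\sigma w(\psi),\qquad K/\varepsilon\to0\qquad\text{in }L^2. \tag{B5}$$

From now on $U^\varepsilon=(Y_0,\xi_0,\dots,\xi_p)$. By (B5) and Lemma 1, $MM^\top/\tau$ converges in $L^1$ to a function of $U^0$ whose conditional mean given $J$ is $\kappa\Gamma(J)$.

For the drift, the SDE for $v$ and (B1) give
$$R=\frac{1+\kappa}2\,\mathbb E_0\int_{\Lambda-1}^\Lambda b(Z^\varepsilon_u)\,du-\frac{1-\kappa}2\,\mathbb E_1\int_0^1b^*(Z^\varepsilon_u)\,du .$$
By Lemma 2, $R$ converges in $L^2$ to a function of $U^0$. Its conditional mean given $J$ is $b_\kappa(J)$, because
$$\tfrac{1+\kappa}2\mathcal L-\tfrac{1-\kappa}2\mathcal L^*=\mathcal A+\kappa\mathcal S.$$
Finally, $(G(D_0)-V_0)/\varepsilon$ converges in $L^2$, by (B3).

### Averaging in the delay model

In the delay model, put $U_n=(Y_n,\xi_n,\dots,\xi_{n+p})$. Each $U_n$ has the law of $U^\varepsilon$.

**Lemma 3.** *Suppose that $F_\tau(U^\varepsilon)\to F_0(U^0)$ in $L^1$, and let $\bar F(J)=\mathbb E[F_0(U^0)\mid J]$. For every bounded continuous $F^c$ and every $t_*>0$, the delay model satisfies*
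$$\limsup_{\tau\to0}\ \mathbb E\sup_{t\le t_*}\Big|\tau\sum_{n<t/\tau}\big(F_\tau(U_n)-F^c(Y_n)\big)\Big|\le t_*\,\mathbb E\big|\bar F(J)-F^c(J)\big| .$$

*Proof.* By stationarity and approximation in $L^1$, we may assume that $F_\tau=F_0$ is bounded and continuous.

Given $J=y$, the last $p+1$ components of $U^0$ follow a mixture of nondegenerate Gaussian laws with covariances $(c_{i-j}\,\sigma\sigma^\top)$. This law has a positive density, and its first $p$ and last $p$ components have the same distribution. It therefore extends to a stationary Markov chain of order $p$, which we call the frozen chain at $y$. Its transition density is positive, so it is ergodic.

We claim that, for each $n$, the vector $(Y_0,\xi_0,\dots,\xi_{n+p})$ of the delay model converges in law to $J$ followed by the frozen chain at $J$. This holds for $n=0$. For the induction step, test against a bounded continuous function of the earlier variables times a bounded continuous function of $\xi_{n+p}$. The Markov property replaces the second factor by its conditional expectation given $D_n$. By Lemma 2 and stationarity, this conditional expectation is approximated in $L^1$, as $\tau\to0$, by any bounded continuous function that approximates its frozen counterpart. The induction hypothesis now applies, because $Y_n-Y_0\to0$ in probability. This proves the claim.

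Divide the sum in the lemma into blocks of fixed length $L$. The limit superior is at most
$$t_*\,\mathbb E\Big|\frac1L\sum_{n<L}F_0(J,\xi_n,\dots,\xi_{n+p})-F^c(J)\Big|,$$
computed for the frozen chain. Let $L\to\infty$ and apply the ergodic theorem. ∎

### Passage to the limit

Identity (B4) holds at every step of the delay model, with stationary terms $M_n,K_n,R_n$. Since $D_n$ is now a Markov chain, the $M_n$ are martingale differences. The $K_n$ are martingale differences in reversed time. Doob's inequality and (B5) give
$$\mathbb E\sup_{t\le t_*}\Big|\sum_{n<t/\tau}K_n\Big|^2\le C\,\tau^{-1}\,\mathbb E|K|^2\to0 .$$

The families $|M|^2/\tau$ and $|G(D_0)-V_0|^2/\tau$ are uniformly integrable. A union bound shows that the maxima of $|M_n|$ and $|G(D_n)-V_n|$ over $n\le t_*/\tau$ tend to zero in probability. Hence, uniformly on $[0,t_*]$ and in probability,
$$V_{\lfloor t/\tau\rfloor}=V_0+\sum_{n<\lfloor t/\tau\rfloor}M_n+\tau\sum_{n<\lfloor t/\tau\rfloor}R_n+o(1). \tag{B6}$$

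The drift, the quadratic variation of the martingale and its predictable bracket are Riemann sums of stationary, uniformly integrable terms. Each term is a bounded part plus a part that is small in $L^1$. These three processes are therefore tight, with continuous limits. Tightness of the predictable brackets implies tightness of the martingales [25, Thm. VI.4.13], and their limits are continuous because the jumps vanish. The other blocks of $Y$ obey $Y^j_{n+1}-Y^j_n=\tau Y_n^{j+1}$ exactly. Thus $Y$ is tight.

Take a subsequence along which all these processes converge jointly. The limit $y$ is stationary and has the one-time law of $J$. Apply Lemma 3 with $F^c$ tending to $\bar F$ in $L^1$. It identifies the limit of the drift as $\int_0^tb_\kappa(y)\,dt'$, and the limit of $\sum M_nM_n^\top$ as $\kappa\int_0^t\Gamma(y)\,dt'$.

The martingales in (B6) are bounded in $L^2$, and $Y$ is adapted to their filtration. Their limit is thus a martingale in the filtration of $y$. Its quadratic variation is the limit of their quadratic variations, since the largest jump is bounded in $L^1$ [25, Sec. VI.6]. So $y$ is a weak solution of (5).

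If $Z=J$, the generator of (5) is that of an SDE with smooth coefficients $b_\kappa$ and $\sqrt\kappa\,\sigma$. Uniqueness in law then holds, which completes the proof. ∎

## APPENDIX C

This appendix proves Theorem 2. A linear change of $x$ reduces the problem to $\sigma=\mathrm{Id}$. Put
$$\eta=I(\psi)=\xi_p-\sum_ja_j\xi_{p-j},\qquad \chi=\mathbb E\operatorname{div}_vb .$$
The sample $X_k$ equals $\tau^{r-1/2}\eta$ plus a function of $D_0$. We will show that, uniformly in $k$,
$$\mathcal H(\eta\mid D_0)=\frac d2\log(2\pi e\,s_p^2)+\frac{\tau\chi}2+O(\tau\nu^{2p})+o(\tau). \tag{C1}$$
Subtracting the limit $k\to\infty$ then gives (6). All constants below are independent of $k$.

### Decay of the kernels

Let $C_n$ be the $n\times n$ matrix $(c_{i-j})$. It is banded, and its spectrum lies between the minimum and the maximum of $f$ on the circle. So $s_p$ is bounded above and below. The entries of $C_n^{-1}$ decay exponentially away from the diagonal, uniformly in $n$ [26]. The coefficients of $\psi$ are $s_p^2$ times the last column of $C_{p+1}^{-1}$.

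On each interval $[n,n+r+\ell]$ with $0\le n\le p$, the function $q$ has $r$ vanishing measurements, by (A3). Taylor's formula then bounds $q,\dots,q^{(r-1)}$ on that interval by a constant times the supremum of $|\psi|$ there. Consequently, for some $\nu<1$,
$$|\psi(u)|+\sum_{j<r}|q^{(j)}(u)|\le C\nu^{\Lambda-u},\qquad0\le u\le\Lambda. \tag{C2}$$

### Upper bound

We predict $\eta$ by $\varepsilon A\,b(Y_p)$, which is a function of $D_0$. The residual is
$$\eta'=w(\psi)+\varepsilon\int_0^\Lambda\psi(u)\,\big[b(Z^\varepsilon_u)-b(Y_p)\big]\,du .$$

Write $n_u=1+\Lambda-u$. By stationarity, $\|Z^\varepsilon_u-Y_p\|_4\le C\varepsilon n_u$, and all blocks but the last are $O(\varepsilon^2n_u)$. By (A1), the last block is $\varepsilon w(\theta_u)+O(\varepsilon^2n_u)$ in $L^2$, where
$$\theta_u=1_{[0,u]}-(1-\Theta_p)1_{[0,\Lambda]} .$$
The function $\theta_u$ is bounded and supported in $[\min(u,p),\Lambda]$. It satisfies $\langle\psi,\theta_u\rangle=q^{(r-1)}(u)$.

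Expanding $b$ around $Z^\varepsilon_\Lambda$ and using (C2) gives
$$\mathbb E|\eta'|^2=d\,s_p^2+2\tau\int_0^\Lambda\psi(u)\,\mathbb E\big[w(\psi)^\top\,\nabla_vb(Z^\varepsilon_\Lambda)\,w(\theta_u)\big]\,du+O(\varepsilon^3).$$

Fix $L\ge r+\ell$, and put $u_0=\max(\Lambda-L,0)$. Restrict both occurrences of $\psi$ to $[u_0,\Lambda]$, and replace $Z^\varepsilon_\Lambda$ by $Z^\varepsilon_{u_0}$. This changes the integral by $O(L\nu^L)+O_L(\varepsilon)$. The matrix is now independent of both Gaussian factors, so the expectation equals $\chi\langle\psi,\theta_u\rangle$.

Let $\varepsilon\to0$ and then $L\to\infty$. By (A4), the integral equals $\chi s_p^2/2+o(1)$, uniformly in $k$. The Gaussian bound
$$\mathcal H(\eta\mid D_0)\le\frac d2\log\big(2\pi e\,\mathbb E|\eta'|^2/d\big)$$
then gives the upper half of (C1).

### Lower bound

Let $\mathbf e_i$ be a coordinate vector of $\mathbb R^d$. Translate the path $x(t)$ by
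$$\delta\,\tau^{r-1/2}s_p^{-2}\,q(t/\tau)\,\mathbf e_i .$$
By (A3), this leaves $D_0$ unchanged and moves $\eta$ by $\delta\mathbf e_i$. Let $\delta Q(t)$ be the induced translation of $Z_t$. The last block of $Q$ is $\varepsilon s_p^{-2}q^{(r-1)}(t/\tau)\mathbf e_i$, and the other blocks are $O(\varepsilon^3\nu^{\Lambda-t/\tau})$.

Girsanov's theorem gives the density of the translated path law. It is differentiable in $L^1$ at $\delta=0$, because $\nabla\rho\in L^1$ and the first two derivatives of $b$ are bounded. Hence, for $F\in C_c^\infty$,
$$\mathbb E[\partial_{\eta_i}F(D_0,\eta)]=\mathbb E[F(D_0,\eta)\,S_i],$$
where
$$S_i=-Q(0)\cdot\nabla\log\rho(Z_0)+\int_0^{\Lambda\tau}\Big(\frac{\psi(t/\tau)}{\varepsilon s_p^2}\,\mathbf e_i-\nabla b(Z_t)\,Q(t)\Big)\cdot dW_t .$$
Itô's isometry, stationarity, (C2) and (A4) give
$$\sum_i\mathbb ES_i^2=\frac{d-\tau\chi}{s_p^2}+O(\tau^2)+O(|Q(0)|^2).$$

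The conditional law of $\eta$ given $D_0$ has score $-\mathbb E[S\mid D_0,\eta]$. Its Fisher information is therefore at most $\sum_i\mathbb ES_i^2$ on average. Stam's inequality [27] says that a law on $\mathbb R^d$ with Fisher information $\mathcal F$ has entropy at least $\frac d2\log(2\pi e\,d/\mathcal F)$. Together with Jensen's inequality and $|Q(0)|^2\le C\tau\nu^{2p}$, this gives the lower half of (C1).

If the $\varphi_j$ are orthonormal, then $\psi=\varphi_p$, and $q$ is its $r$-fold integral from $-\infty$. In that case $Q(0)=0$, and the term $O(\tau\nu^{2p})$ is absent.

### The threshold

For point sampling the zeros of $f$ are distinct, so Widom's formula applies [28]. It expresses $\det C_n$ as a sum over the subsets of $r-1$ zeros. Each subset contributes a nonzero coefficient times the $n$-th power of a fixed multiple of the product of its elements.

The largest term uses the zeros outside the unit circle. The next largest replaces $-1/\lambda$ by $-\lambda$. Therefore
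$$\det C_n=C'\,s_\infty^{2n}\big(1+C''\lambda^{2n}+o(\lambda^{2n})\big),\qquad C',C''\ne0 .$$
Since $s_p^2=\det C_{p+1}/\det C_p$ is nonincreasing, we obtain $\log(s_p^2/s_\infty^2)\sim C\lambda^{2p}$ with $C>0$. In particular $s_p>s_\infty$ for every $p$.

By (6), $\mathcal I_k/\tau$ diverges when $k$ stays bounded. When $k\to\infty$,
$$\mathcal I_k/\tau=\big(\tilde C+o(1)\big)\,\lambda^{2(k-k_*)}+o(1)$$
for some $\tilde C>0$. Both equivalences follow. ∎

## APPENDIX D

This appendix proves Theorem 3. The following lemma is known in wavelet theory [17,18]. We include its short proof.

**Lemma 4.** *Let $P(z)=P(1/z)$ be a real Laurent polynomial, nonnegative on the unit circle. Suppose that $P(z)$ and $P(-z)$ have no common zero in $\mathbb C\setminus\{0\}$. Then there is a real polynomial $g$ such that*
$$|g(z)|^2P(z)+|g(-z)|^2P(-z)=1\qquad(|z|=1). \tag{D1}$$

*Proof.* Regard $P$ as a polynomial in $y=(z+1/z)/2$. Bézout's identity, after symmetrization, gives a polynomial $Q_0$ with
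$$Q_0(y)P(y)+Q_0(-y)P(-y)=1.$$
For any odd function $Q_1$, the function $Q=Q_0+P(-y)Q_1$ satisfies the same equation. The continuous odd choice
$$Q_1(y)=\frac{Q_0(-y)-Q_0(y)}{P(y)+P(-y)}$$
gives $Q=1/(P(y)+P(-y))$, which is positive on $[-1,1]$. Approximate $Q_1$ uniformly by odd polynomials to obtain a positive polynomial solution $Q$. The Fejér–Riesz theorem writes it as $|g|^2$. ∎

Equation (D1) says that the coefficient of $z^{2n}$ in $g(z)g(1/z)P(z)$ is $\delta_{n0}/2$.

**Part (a).** Let $f$ be the symbol of point sampling, and take $P=|(1+z)/2|^{2r}f$ on the circle. All zeros of $P$ are negative, so Lemma 4 applies. Since $P(1)=1$ and $P(-1)=0$, we may choose the sign of $g$ so that $g(1)=1$.

The two-scale relation for B-splines gives
$$\varphi(u)=\sum_jg_jB_r(u-j/2)=2\sum_it_i\,B_r(2u-i),\qquad \sum_it_iz^i=g(z)\Big(\frac{1+z}2\Big)^r .$$
Hence $\langle\varphi_0,\varphi_n\rangle$ is twice the coefficient of $z^{2n}$ in $g(z)g(1/z)P(z)$, that is, $\delta_{n0}$. It follows that $s_p=A=\kappa=1$ for all $p$, and Theorems 1 and 2 give the assertions.

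For $r=2$ one has $P=(1+y)^2(2+y)/12$. The polynomial $Q=3-\frac83y+\frac23y^2$ is a positive solution, and factoring it gives (7).

**Part (b).** Write the process as $\Phi(\mathsf L)X=\epsilon$. Here $\mathsf L$ is the lag operator, $\epsilon$ is Gaussian white noise, and the real polynomial $\Phi$ has degree at most $n$ and no zero in the closed unit disc.

Factor $\Phi(z)=\Phi_1(z^2)\Phi_2(z)$, where $\Phi_1(z^2)$ is the greatest common divisor of $\Phi(z)$ and $\Phi(-z)$. Then $\Phi_2(z)$ and $\Phi_2(-z)$ are coprime, and their zeros lie outside the disc. So Lemma 4 applies to $P(z)=\Phi_2(-z)\Phi_2(-1/z)$.

Define $\tilde\Phi$ by $\tilde\Phi(z^2)=\Phi(z)\Phi_2(-z)$. It has degree at most $n$ and no zero in the closed disc. Moreover,
$$\tilde\Phi(\mathsf L^2)\,g(\mathsf L)X=g(\mathsf L)\,\Phi_2(-\mathsf L)\,\epsilon .$$
By (D1), the right-hand side is Gaussian white noise when restricted to even times. The even subsequence of $g(\mathsf L)X$ is therefore an autoregression with polynomial $\tilde\Phi$. ∎
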